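# How fast does SMOTE vanish at the boundary? Sharp bounds on the density of synthetic samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** SMOTE creates minority samples by interpolating between one of $n$ observations and one of its $K$ nearest neighbors. For a bounded density on a ball of $\mathbb R^d$, $d\ge2$, Sakho, Malherbe and Scornet proved that the SMOTE density at distance $\varepsilon$ from the boundary is $O\big((n/K)\,\varepsilon^{1/4}\big)$. We improve this bound to $O\big(\min\{1,(n/K)^{2/(d+1)}\varepsilon\}\big)$ and show that the new order is optimal for all $n$, $K$ and $\varepsilon$. More generally, we determine the worst-case order at every interior point of every convex support. For a fixed density on the ball, bounded away from zero, we find the exact order at every point and the leading constant at the boundary. The depleted layer has width $(K/n)^{1/d}$, whereas only $(K/n)^4$ was known. We also give optimal forms of their bounds on the copying effect, and prove convergence in total variation for every density, with the sharp rate for positive Lipschitz densities on the ball.

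## 1 INTRODUCTION

When one class is rare, a training set is often completed with artificial minority observations. The best known way to produce them is the *Synthetic Minority Oversampling Technique* (SMOTE, Chawla et al., 2002), which draws a point on the segment between two neighboring minority samples. Since these points are then treated as real data, one would like to know where their distribution departs from the minority distribution, and by how much.

Sakho, Malherbe and Scornet (2026), hereafter SMS, identified two effects. Synthetic points stay close to the original ones, and they avoid the boundary of the support. For the second effect, their Theorem 3.6 considers a density lying between $C_1>0$ and $C_2$ on the unit ball. It states that, within a small distance $\varepsilon$ of the sphere, the SMOTE density satisfies

$$f_Z(z)\le C(d,C_2)\,\frac{n-1}{K}\,\varepsilon^{1/4}.\tag{1}$$

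For the default value $K=5$, this detects a deficit only in a layer of width $n^{-4}$. With probability tending to one, such a layer contains no observation at all. So (1) leaves open whether the boundary effect concerns any of the data.

**Contributions.** Our main results replace (1) by matching upper and lower bounds.

- Under the hypotheses of (1), we prove $f_Z(z)\le C(d,C_2)\min\{1,(n/K)^{2/(d+1)}\varepsilon\}$, and we show that this order is attained (Theorem 3.5). It is a special case of a formula valid for all convex supports (Theorem 3.4).
- When constants may also depend on $C_1$, we obtain the exact order of $f_Z$ for every density of the class. With $h=(K/(n-1))^{1/d}$, it is $\frac\varepsilon h\big(1+\ln\frac{h}{\max(\varepsilon,h^2)}\big)$ for $\varepsilon\le h$, and $1$ for $\varepsilon\ge h$. We also compute the leading constant (Theorem 3.6).
- Without any assumption on the support, we bound $f_Z$ in terms of the halfspace depth (Theorem 3.8).
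- We sharpen the other bounds of SMS. Their concentration inequalities are put in optimal form (Theorem 3.2, Corollary 3.3). Their convergence result is upgraded to total variation, with a sharp rate (Theorem 3.1, Corollary 3.7).

## 2 RELATED WORKS

The first two moments of a SMOTE sample were studied by Elreedy and Atiya (2019). Elreedy et al. (2024) obtained an integral formula for its density. SMS rederived this formula and deduced from it the bounds that we improve. Theirs is the closest work to ours, and the same formula is our starting point.

Later papers deal mostly with convergence and risk. Kamalov et al. (2026) prove convergence in probability and in mean for real-valued data. Ahmad et al. (2025) establish concentration over classes of Lipschitz functions, with a bias of order $(K/n)^{1/d}$ up to logarithms. Xia and Klusowski (2026) bound the excess risk without a lower bound on the density, using the geometry of nearest neighbor graphs. Lyu et al. (2025) bound the bias of a loss from below under a non-cancellation condition. These results do not describe the density pointwise. The recent survey of Intharah et al. (2026) refers to SMS for the boundary effect, and we know of no improvement of (1).

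We borrow several classical tools. Lemma C.2 is the cone argument of Stone (1977), in the form used to bound degrees in nearest neighbor graphs (Miller et al., 1997). The upper bound of Corollary 3.3 is a standard covering argument (see Kulkarni and Posner, 1995). The sets in Theorem 3.4 are asymmetric versions of the regions of Macbeath (1952). These regions, and the exponent $2/(d+1)$, are familiar from the theory of random polytopes (Bárány and Larman, 1988). Halfspace depth is due to Tukey (1975).

## 3 A STUDY OF THE SMOTE DENSITY

**Notations.** The closed Euclidean ball is $B(x,r)$, Lebesgue measure is $\mathrm{Vol}$, and $c_d=\mathrm{Vol}(B(0,1))$ in $\mathbb R^d$. A convex body is a compact convex set with non-empty interior. We write $a\asymp b$ when $a/b$ lies between two positive constants. These constants never depend on $n$, $K$ or the point considered.

### 3.1 SMOTE algorithm

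The minority samples $X_1,\dots,X_n$ are i.i.d., with density $f_X$ and law $\mu_X$. Given $1\le K\le n-1$, one synthetic sample is produced as follows.

1. Draw a central point $X_c$ uniformly among the samples.
2. Draw $X_k$ uniformly among the $K$ other samples closest to $X_c$.
3. Return $Z=X_c+W(X_k-X_c)$, where $W$ is independent and uniform on $[0,1]$.

As in SMS, $f_Z$ is the density of $Z$ over the randomness of both the data and the algorithm. When $f_X$ is bounded, $f_Z$ has a continuous version (Lemma A.2), and pointwise statements refer to it. Throughout,

$$p=\frac K{n-1},\qquad h=p^{1/d},\qquad \Psi(q)=\frac1K\,\mathbb E\big[(K-\mathrm{Bin}(n-1,q))_+\big].$$

### 3.2 Theoretical results on convergence and copying

In this subsection, $d\ge1$.

**Theorem 3.1.** *For every density $f_X$, if $K/n\to0$, then $\|f_Z-f_X\|_1\to0$.*

The proof is in Appendix B.1. Theorem 3.2 of SMS states convergence on each Borel set. Here it is uniform over Borel sets, and neither the density nor its support has to be bounded. We next consider the distance from $Z$ to its central point.

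**Theorem 3.2.** *Assume that $f_X$ is supported in $B(0,R)$. Let $x_c\in B(0,R)$, $\alpha\in(0,2R)$ and $q=\mu_X(B(x_c,\alpha))$. Then*

$$\mathbb P(\|Z-X_c\|\ge\alpha\mid X_c=x_c)\le\Big(1-\frac{\alpha}{2R}\Big)\Psi(q).\tag{2}$$

*For each $q\in(0,1)$, the right-hand side is the supremum of the left-hand side over all pairs $(f_X,x_c)$ with this value of $q$. Moreover, if $q\ge p$,*

$$\Psi(q)\le\exp\Big(-(n-1)(q-p)^2\max\Big\{2,\frac1{2q}\Big\}\Big).\tag{3}$$

The proof is in Appendix B.2. Theorem 3.4 of SMS has the factor $2$ in place of the maximum. Its prefactor is $C_2c_dR^d\int_{\alpha/2R}^1w^{-d}\,dw$, which is at least $1-\alpha/(2R)$. It therefore follows from (2) and (3). For fixed $K$, their exponential is small when $q\gg n^{-1/2}$, and ours is small as soon as $q\gg n^{-1}$.

**Corollary 3.3.** *If $f_X$ is supported in $B(0,R)$, then for all $\alpha>0$,*

$$\mathbb P(\|Z-X_c\|\ge\alpha)\le\frac Kn\Big(\frac{6R}\alpha\Big)^d.$$

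*Conversely, for all $n$, $K$ and $\alpha\le R/12$, some density supported in $B(0,R)$ and bounded by $2/(c_dR^d)$ makes this probability at least $\frac18\,16^{-d}\min\{1,\frac Kn(R/\alpha)^d\}$.*

The proof is in Appendix B.3. At $\alpha=12R(K/n)^\gamma$, with $0<\gamma<1/d$, our bound is $2^{-d}(K/n)^{1-d\gamma}$. Corollary 3.5 of SMS gives $(K/n)^{(2/d)(1-d\gamma)}$ for $d\ge2$. The exponent is thus multiplied by $d/2$, and it cannot be raised further.

### 3.3 Theoretical results near the boundary

From now on, $d\ge2$. For a convex body $\mathcal X$, a point $z\in\mathcal X$ and $\lambda\in(0,1]$, let

$$A_z(\lambda)=\{u\in\mathbb R^d:\ z+u\in\mathcal X,\ z-\lambda u\in\mathcal X\},\qquad V_z(\lambda)=\mathrm{Vol}(A_z(\lambda)).$$

The set $A_z(\lambda)$ parametrizes the segments of $\mathcal X$ that $z$ divides in the ratio $1:\lambda$. It is convex, contains $0$, and shrinks as $\lambda$ grows. Let $\mathcal F(\mathcal X,C_2)$ be the set of densities such that $C_1\mathbf 1_{\mathcal X}\le f_X\le C_2\mathbf 1_{\mathcal X}$ for some $C_1>0$. When $\mathcal X$ is the unit ball, this is the class on which (1) is stated.

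**Theorem 3.4.** *Let $z$ be an interior point of a convex body $\mathcal X$, let $1\le K<n$, and set*

$$\Phi(z)=\int_0^1\min\Big\{1,\frac{C_2V_z(\lambda)}p\Big\}\,d\lambda.$$

*(i) If $f_X\le C_2\mathbf 1_{\mathcal X}$, then $f_Z(z)\le\frac14\,6^d\,C_2\,\Phi(z)$.*

*(ii) If $C_2\mathrm{Vol}(\mathcal X)\ge2$, some $f_X\in\mathcal F(\mathcal X,C_2)$ satisfies $f_Z(z)\ge(8d)^{-d}\,C_2\,\Phi(z)$.*

The proof is in Appendix B.4. The constants do not depend on the shape of $\mathcal X$. The condition in (ii) leaves room to choose the density, since only the uniform one is available when $C_2\mathrm{Vol}(\mathcal X)=1$. Evaluating $\Phi$ on a ball gives the optimal form of (1).

**Theorem 3.5.** *Let $\mathcal X=B(0,R)$, $1\le K<n$ and $\|z\|=R-\varepsilon$ with $\varepsilon\in(0,R]$. If $f_X\le C_2\mathbf 1_{\mathcal X}$, then*

$$f_Z(z)\le3\cdot6^d\,C_2\,\min\Big\{1,\ \Big(C_2c_dR^d\,\frac{n-1}K\Big)^{\frac2{d+1}}\frac\varepsilon R\Big\}.\tag{4}$$

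*If $C_2c_dR^d\ge2$, then for every $n$, $K$ and $z$, some $f_X\in\mathcal F(\mathcal X,C_2)$ attains (4) up to a factor depending only on $d$.*

The proof is in Appendix B.5. Compared with (1), the exponent of $\varepsilon$ rises from $1/4$ to $1$, and the exponent of $n/K$ falls from $1$ to $2/(d+1)$. The smallness condition on $\varepsilon$ also disappears.

The extremal density depends on $n$, $K$ and $z$, and its lower bound $C_1$ is of order $p$. When $C_1$ is fixed, all densities of the class behave alike, and the depleted layer is wider.

**Theorem 3.6.** *Let $\mathcal X=B(0,1)$ and $C_1\mathbf 1_{\mathcal X}\le f_X\le C_2\mathbf 1_{\mathcal X}$ with $C_1>0$. Let $z=(1-\varepsilon)e$, where $\|e\|=1$ and $\varepsilon\in(0,1]$.*

*(i) For all $1\le K<n$, with constants depending only on $d,C_1,C_2$,*

$$f_Z(z)\asymp\begin{cases}1&\text{if }h\le\varepsilon\le1,\\[2pt] \dfrac\varepsilon h\Big(1+\ln\dfrac h\varepsilon\Big)&\text{if }h^2\le\varepsilon\le h,\\[8pt] \dfrac\varepsilon h\Big(1+\ln\dfrac1h\Big)&\text{if }\varepsilon\le h^2.\end{cases}$$

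*(ii) Fix $e$ and assume that the restriction of $f_X$ to $\mathcal X$ is continuous at $e$. If $K/n\to0$ and $\varepsilon/h\to0$, then*

$$f_Z(z)\sim a_{d,K}\,f_X(e)^{1+1/d}\,\frac\varepsilon h\,\ln\frac h{\max(\varepsilon,h^2)},$$

*where*

$$a_{d,K}=2c_{d-1}\Big(\frac2{c_d}\Big)^{1-1/d}\frac{\Gamma(K+1-1/d)}{K^{1-1/d}\,\Gamma(K)}.$$

The proof is in Appendix B.6, and other radii follow by scaling. By (i), $f_Z(z)\to0$ *if and only if* $\varepsilon=o((K/n)^{1/d})$. The logarithm comes from segments that are almost tangent to the sphere. It stops growing at depth $h^2$, below which the tangent chord through $z$ is of smaller order than the distance between neighbors. This layer determines the global error.

**Corollary 3.7.** *Under the assumptions of Theorem 3.6(i), $\|f_Z-f_X\|_1\ge c(d,C_1,C_2)\,(K/n)^{1/d}$ for all $1\le K<n$, with $c(d,C_1,C_2)>0$. If $f_X$ is also Lipschitz on $\mathcal X$, then*

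$$\|f_Z-f_X\|_1\asymp(K/n)^{1/d}.$$

The proof is in Appendix B.7. Additional smoothness cannot improve this rate, since the lower bound covers the uniform density. In this class, the condition $K/n\to0$ of Theorem 3.1 is also necessary.

Our last result does not involve the support. Let $D(z)$ be the halfspace depth of $z$, that is, the infimum of $\mu_X(H)$ over closed halfspaces $H$ whose boundary contains $z$.

**Theorem 3.8.** *If $f_X\le C_2$ on $\mathbb R^d$, then for all $z\in\mathbb R^d$ and $1\le K<n$,*

$$f_Z(z)\le6^d\,C_2\,\min\big\{1,(D(z)/p)^{1/d}\big\}.$$

*For the uniform density on $[0,1]^d$ and $z=(\varepsilon,\dots,\varepsilon)$ with $0<\varepsilon\le1/2$, this bound is attained up to a factor depending only on $d$.*

The proof is in Appendix B.8. In particular, $\|f_Z\|_\infty\le6^d\|f_X\|_\infty$ whatever $n$ and $K$. Exponential growth in $d$ is unavoidable: for the uniform density on a centered ball and $K=n-1$, formula (6) below gives $f_Z(0)=\frac{2^d-2}{d-1}f_X(0)$.

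### 3.4 Illustrations

Table 1 lists the widths of the layers in which each result shows that $f_Z$ vanishes.

| Result | Width | $d=3$, $K=5$ | $d=3$, $K=n^{3/4}$ |
|---|---|---|---|
| SMS, bound (1) | $(K/n)^4$ | $n^{-4}$ | $n^{-1}$ |
| Theorem 3.5 (optimal over all $C_1$) | $(K/n)^{2/(d+1)}$ | $n^{-1/2}$ | $n^{-1/8}$ |
| Theorem 3.6 (exact for fixed $C_1$) | $(K/n)^{1/d}$ | $n^{-1/3}$ | $n^{-1/12}$ |

*Table 1: $f_Z(z)\to0$ when $\varepsilon$ is negligible compared with the width.*

In the setting of Theorem 3.6, the region where $f_Z\le f_X/2$ contains on average at least a constant times $K^{1/d}n^{1-1/d}$ original samples. The boundary effect thus concerns a growing number of observations, even for $K=5$.

As an explicit example, take the uniform density on the unit disk, $K=5$ and $\varepsilon\le1/n$. Theorem 3.6(ii) gives

$$f_Z(z)\sim\frac{63\sqrt2}{128\,\pi^{3/2}}\ \varepsilon\sqrt n\,\ln n,$$

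where the constant is approximately $0.125$.

## 4 CONCLUSION AND PERSPECTIVES

We have determined how fast the SMOTE density vanishes at the boundary, in the worst case on any convex support and for each density bounded above and below on a ball. For such a density, the boundary effect occurs at the scale $(K/n)^{1/d}$ of the distance between neighbors. Increasing $K$ to move synthetic points away from their central points therefore widens the depleted layer in the same proportion.

Two questions remain. The constants $6^d$ and $(8d)^{-d}$ in Theorem 3.4 are far apart, so our bounds are sharp only in fixed dimension. Also, our results concern the law of one synthetic point averaged over the data. Their consequences for a classifier trained on a given sample require a separate analysis.

---

# Supplementary Materials

We write $f=f_X$ and $\mu=\mu_X$. Let $G(q)=\mathbb P(\mathrm{Bin}(n-2,q)\le K-1)$ for $q\in[0,1]$, and $G(q)=0$ for $q>1$. Set

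$$g(x,y)=G\big(\mu(B(x,\|x-y\|))\big).$$

The technical lemmas of Appendix C do not depend on the rest of the paper.

## A ADDITIONAL THEORETICAL RESULTS

Formula (5) below is equivalent to that of Elreedy et al. (2024) and SMS. Formula (6) integrates over the endpoint farther from $z$, whether or not it is the central point. This avoids the singular factor $w^{-d}$ present in the estimates of SMS.

**Lemma A.1.** *Given $X_c=x$, the neighbor $X_k$ has density $y\mapsto f(y)g(x,y)/p$. A density of $Z$ is*

$$f_Z(z)=\frac1p\int_0^1\!\!\int_{\mathbb R^d}f(z-wv)\,f(z+(1-w)v)\,G\big(\mu(B(z-wv,\|v\|))\big)\,dv\,dw.\tag{5}$$

*Equivalently,*

$$f_Z(z)=\int_0^1(1+\lambda)^{d-2}J_z(\lambda)\,d\lambda,\tag{6}$$

*where*

$$J_z(\lambda)=\frac1p\int_{\mathbb R^d}f(z+u)f(z-\lambda u)\big[g(z+u,z-\lambda u)+g(z-\lambda u,z+u)\big]\,du.\tag{7}$$

*Proof.* Given $X_c=x$, the other $n-1$ samples are i.i.d. with density $f$. One of them, located at $y$, is among the $K$ nearest neighbors of $x$ with probability $g(x,y)$. It is then selected with probability $1/K$. This proves the first claim.

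For fixed $w$, the map $(x,y)\mapsto(z,v)=(x+w(y-x),\,y-x)$ has Jacobian $1$, which gives (5).

For $w<1/2$, put $u=(1-w)v$ and $\lambda=w/(1-w)$. For $w>1/2$, put $u=-wv$ and $\lambda=(1-w)/w$. In both cases $dv\,dw=(1+\lambda)^{d-2}du\,d\lambda$, and the endpoints are $z+u$ and $z-\lambda u$. The central point is $z-\lambda u$ in the first case and $z+u$ in the second. Adding the two parts gives (6). ∎

**Lemma A.2.** *If $f\le C_2$, then $J_z(\lambda)\le3^dC_2$ for all $z$ and $\lambda$, and the function (6) is continuous.*

*Proof.* We have

$$B(z+u,(1+\lambda)\|u\|)\supset B(z+u,\|u\|),\qquad B(z-\lambda u,(1+\lambda)\|u\|)\supset B(z,\|u\|).$$

Since $G$ is non-increasing, the bracket in (7) is at most $g(z+u,z)+g(z,z+u)$. Bounding $f(z-\lambda u)$ by $C_2$ and using Lemma C.2,

$$J_z(\lambda)\le\frac{C_2}p\int\big[g(x,z)+g(z,x)\big]f(x)\,dx\le3^dC_2.$$

For continuity, take $x=z+u$ as the variable in (7). Then $z$ appears only through the other endpoint $(1+\lambda)z-\lambda x$. The function $g$ is bounded and continuous, $f$ is bounded, and translations are continuous in $L^1$. Hence $z\mapsto J_z(\lambda)$ is continuous for each $\lambda>0$. Dominated convergence in (6) concludes. ∎

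**Lemma A.3.** *Let $\mathcal X$ be a convex body and $C_1\mathbf 1_{\mathcal X}\le f\le C_2\mathbf 1_{\mathcal X}$ with $C_1>0$. For $z\in\mathcal X$ and $\lambda\in(0,1]$, with constants depending only on $\mathcal X,C_1,C_2$,*

$$J_z(\lambda)\asymp p^{-1}\,\mathrm{Vol}\big(A_z(\lambda)\cap B(0,h)\big).$$

*Proof.* Write $A=A_z(\lambda)$. The integrand of (7) vanishes outside $A$.

**Lower bound.** Choose $\kappa\in(0,1]$ with $C_2c_d(2\kappa)^d\le1/2$. If $\|u\|\le\kappa h$, both balls involved in (7) have mass at most $p/2$. By Lemma C.1(ii), the bracket is then at least $1$. Since $A\cap B(0,\kappa h)\supset\kappa\,(A\cap B(0,h))$,

$$J_z(\lambda)\ge C_1^2\kappa^dp^{-1}\mathrm{Vol}(A\cap B(0,h)).$$

**Upper bound.** Let $\Delta$ be the diameter of $\mathcal X$ and $m=\min\{1,C_1\mathrm{Vol}(\mathcal X)/\Delta^d\}$. For $x\in\mathcal X$ and $r\le\Delta$, the set $x+(r/\Delta)(\mathcal X-x)$ lies in $\mathcal X\cap B(x,r)$. Hence $\mu(B(x,r))\ge mr^d$, and for $u\in A$,

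$$g(z+u,z-\lambda u)+g(z-\lambda u,z+u)\le2G(m\|u\|^d).\tag{8}$$

A ray from the origin meets $A$ in a segment $[0,\rho]$. Since $G\le1$ and $\int G=p$,

$$\int_0^\rho G(mr^d)\,r^{d-1}dr\le\frac1d\min\Big\{\rho^d,\frac pm\Big\}\le\frac1m\int_0^{\min(\rho,h)}r^{d-1}dr.$$

Integrating over directions gives $J_z(\lambda)\le2C_2^2(mp)^{-1}\mathrm{Vol}(A\cap B(0,h))$. ∎

## B MAIN PROOFS

We will use the elementary identity

$$\int_0^\infty\min\{1,(b/\lambda)^\beta\}\,d\lambda=\frac{\beta}{\beta-1}\,b\qquad(b\ge0,\ \beta>1).\tag{9}$$

SMOTE commutes with translations and dilations, which allows us to normalize the support.

### B.1 Proof of Theorem 3.1

Let $z$ be a Lebesgue point of $f$ with $0<f(z)<\infty$. Replacing $v$ by $hv$ in (5),

$$f_Z(z)=\int_0^1\!\!\int f(z-whv)\,f(z+(1-w)hv)\,G\big(\mu(B(z-whv,h\|v\|))\big)\,dv\,dw.$$

As $h\to0$, the functions $f(z+h\,\cdot)$ converge to the constant $f(z)$ in $L^1_{\rm loc}$. In particular, for all $w$ and $v$,

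$$\mu(B(z-whv,h\|v\|))/p\to f(z)c_d\|v\|^d.$$

From any subsequence, extract a further one along which $f(z+h\,\cdot)$ converges almost everywhere and $K$ is constant or tends to infinity. Along it, Lemma C.1(iv) and Fatou's lemma give

$$\liminf f_Z(z)\ge f(z)^2\int\mathbb P\big(\xi>f(z)c_d\|v\|^d\big)\,dv=f(z)\,\mathbb E\xi=f(z).$$

Hence $(f-f_Z)_+\to0$ almost everywhere along the whole sequence. Since $(f-f_Z)_+\le f$ and $\|f_Z-f\|_1=2\int(f-f_Z)_+$, dominated convergence concludes. ∎

### B.2 Proof of Theorem 3.2

If $X$ has density $f$, then $r\mapsto\mu(B(x_c,r))$ is the continuous distribution function of $\|X-x_c\|$. Lemmas A.1 and C.1(iii) therefore give

$$\mathbb P(\|X_k-x_c\|\ge r\mid X_c=x_c)=\frac1p\int_{\mu(B(x_c,r))}^1G=\Psi\big(\mu(B(x_c,r))\big).$$

Since $\|Z-X_c\|=W\|X_k-X_c\|$,

$$\mathbb P(\|Z-X_c\|\ge\alpha\mid X_c=x_c)=\int_0^1\Psi\big(\mu(B(x_c,\alpha/w))\big)\,dw.\tag{10}$$

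The integrand is at most $\Psi(q)$, and it equals $\Psi(1)=0$ for $w\le\alpha/(2R)$. This proves (2).

For optimality, take $\|x_c\|=R$ and $0<\delta<\min(\alpha,2R-\alpha)$. Spread mass $q$ uniformly on $B(0,R)\cap B(x_c,\delta)$, and mass $1-q$ uniformly on $B(0,R)\cap B(-x_c,\delta)$. The integrand of (10) equals $\Psi(q)$ for all $w\ge\alpha/(2R-\delta)$. Let $\delta\to0$.

Finally, let $q\ge p$. We may assume $q<1$. The Chernoff bound for the lower binomial tail (Hoeffding, 1963, Theorem 1) gives

$$\Psi(q)\le\mathbb P(\mathrm{Bin}(n-1,q)\le K)\le e^{-(n-1)\mathrm{kl}(p,q)},$$

where

$$\mathrm{kl}(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}=\int_p^q\frac{s-p}{s(1-s)}\,ds.$$

On $[p,q]$ we have $s(1-s)\le\min(1/4,q)$, and (3) follows. ∎

### B.3 Proof of Corollary 3.3

Take $R=1$.

**Upper bound.** We may assume $\alpha<2$. A maximal $\alpha/2$-separated subset of $B(0,1)$ has at most $(1+4/\alpha)^d\le(6/\alpha)^d$ points. Its Voronoi cells in the ball have diameter at most $\alpha$. Let $q_j$ be their masses. If $x$ lies in cell $j$, then $\mu(B(x,\alpha))\ge q_j$. By (2) and Lemma C.1(iii), the probability is at most

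$$\sum_jq_j\Psi(q_j)\le(6/\alpha)^d\,K/n.$$

**Lower bound.** Let $x_1,\dots,x_N$ be a maximal subset of $B(0,1/4)$ with mutual distances larger than $4\alpha$. Comparing volumes gives $(16\alpha)^{-d}\le N\le\alpha^{-d}$. Spread mass $q=\min(p/2,\alpha^d)$ uniformly on each $B(x_j,\alpha)$. Spread the remaining mass uniformly on $\{1/2\le\|x\|\le1\}$. This density is at most $2/c_d$.

For $x\in B(x_j,\alpha)$, we have $B(x,2\alpha)\subset B(x_j,3\alpha)\subset B(0,1/2)$, so $\mu(B(x,2\alpha))\le q$. By Lemma C.1(iii), the integrand of (10) at $x_c=x$ is at least $1/2$ for $w\ge1/2$. The probability is thus at least

$$Nq/4\ge\tfrac18\,16^{-d}\min(1,p\alpha^{-d}),$$

and $p\ge K/n$. ∎

### B.4 Proof of Theorem 3.4

**Upper bound.** Since $g\le1$, we have $J_z(\lambda)\le2C_2^2V_z(\lambda)/p$. Together with Lemma A.2,

$$J_z(\lambda)\le3^dC_2\min\{1,C_2V_z(\lambda)/p\}.$$

Insert this in (6) and use $(1+\lambda)^{d-2}\le2^{d-2}$.

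**Lower bound.** We place an isolated cluster of mass less than $p$ around $z$, shaped so that many of its segments pass through $z$. Assume $z=0$, drop the index $z$, and let $\nu=p/C_2\le\mathrm{Vol}(\mathcal X)/2$.

*Step 1: the shape.* We claim that there is a convex set $A\subset\mathcal X$, containing $0$ and of volume $\nu$, such that

$$\mathrm{Vol}\{u\in A:-\lambda u\in A\}\ge\min\{\nu,V(\lambda)\}\quad\text{for all }\lambda\in(0,1].\tag{11}$$

If $V(1)\ge\nu$, let $A$ be the dilate of $A(1)$ with volume $\nu$. It is convex and symmetric, so the set in (11) is all of $A$.

Suppose now that $V(1)<\nu$. For $\lambda'<\lambda$, we have $(\lambda'/\lambda)A(\lambda')\subset A(\lambda)\subset A(\lambda')$, so $V$ is continuous. Since $0$ is an interior point, $V(\lambda)=\mathrm{Vol}(\mathcal X)$ for small $\lambda$. Choose $\lambda_0$ with $V(\lambda_0)=\nu$ and set $A=A(\lambda_0)$.

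If $u\in A\cap A(\lambda)$, then $-\lambda u\in\mathcal X$. Also $\lambda_0\lambda u\in\mathcal X$ by convexity. Hence $-\lambda u\in A$. The sets $A(\cdot)$ are nested, so $A\cap A(\lambda)$ has volume $\min\{\nu,V(\lambda)\}$. This proves (11).

*Step 2: room for the remaining mass.* Let $\Delta$ be the diameter of $\mathcal X$, let $\kappa=1/(8d)$, and let $B_0=B(0,2\kappa\Delta)$. Fix a diameter of $\mathcal X$ and consider a section of $\mathcal X$ orthogonal to it. The two cones joining this section to the ends of the diameter lie in $\mathcal X$, and their heights add up to $\Delta$. So the section has $(d-1)$-volume at most $d\,\mathrm{Vol}(\mathcal X)/\Delta$. Since $B_0$ has width $4\kappa\Delta$,

$$\mathrm{Vol}(\mathcal X\cap B_0)\le4\kappa d\,\mathrm{Vol}(\mathcal X)=\mathrm{Vol}(\mathcal X)/2.$$

*Step 3: the density.* Let $f_0$ be the density equal to $C_2$ on $\kappa A$, constant on $\mathcal X\setminus B_0$, and zero elsewhere. By Step 2, the constant is at most $2/\mathrm{Vol}(\mathcal X)\le C_2$. Set

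$$f=\Big(1-\frac p8\Big)f_0+\frac p8\,\frac{\mathbf 1_{\mathcal X}}{\mathrm{Vol}(\mathcal X)}\ \in\ \mathcal F(\mathcal X,C_2).$$

Then $f\ge7C_2/8$ on $\kappa A$, and $\mu(B_0)\le\kappa^dp+p/8\le p/4$.

For $x,y\in\kappa A$, both $\|x\|$ and $\|x-y\|$ are at most $\kappa\Delta$. Thus $B(x,\|x-y\|)\subset B_0$, and Lemma C.1(ii) gives $g(x,y)\ge3/4$. Restrict (7) to those $u$ for which $u$ and $-\lambda u$ both lie in $\kappa A$. By (11),

$$J(\lambda)\ge\frac1p\Big(\frac{7C_2}8\Big)^2\,\frac32\,\kappa^d\min\{\nu,V(\lambda)\}\ge\kappa^dC_2\min\{1,C_2V(\lambda)/p\}.$$

Since $(1+\lambda)^{d-2}\ge1$, formula (6) gives (ii). ∎

### B.5 Proof of Theorem 3.5

Take $R=1$. Set $\beta=(d+1)/2\ge3/2$ and $\Lambda=C_2c_d/p\ge1$. Lemma C.3(i) gives $C_2V_z(\lambda)/p\le\Lambda(4\varepsilon/\lambda)^\beta$. By (9),

$$\Phi(z)\le\min\{1,12\,\Lambda^{1/\beta}\varepsilon\},$$

and Theorem 3.4(i) gives (4).

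Conversely, Lemma C.3(ii) with $r=1$ gives $C_2V_z(\lambda)/p\ge c\,\Lambda\min(1,\varepsilon/\lambda)^\beta$, for some $c=c(d)\in(0,1]$. This is at least $c$ whenever $\lambda\le\min(1,\Lambda^{1/\beta}\varepsilon)$. Hence $\Phi(z)\ge c\min(1,\Lambda^{1/\beta}\varepsilon)$, and Theorem 3.4(ii) concludes. ∎

### B.6 Proof of Theorem 3.6

**Part (i).** Lemma A.3 and Lemma C.3(ii) with $r=h$ give

$$J_z(\lambda)\asymp j(\lambda):=\min\Big\{1,\frac\varepsilon{\lambda h}\Big\}\,\min\Big\{1,\frac\varepsilon{\lambda h^2}\Big\}^{(d-1)/2}.$$

By (6), $f_Z(z)\asymp\int_0^1j$. If $\varepsilon\ge h$, then $j\equiv1$. If $\varepsilon\le h$, set

$$\lambda_-=\frac\varepsilon h,\qquad\lambda_+=\min\Big\{1,\frac\varepsilon{h^2}\Big\},\qquad L=\ln\frac{\lambda_+}{\lambda_-}=\ln\frac h{\max(\varepsilon,h^2)}.$$

There are three ranges of $\lambda$.

- On $(0,\lambda_-]$, we have $j=1$, with integral $\lambda_-$.
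- On $(\lambda_-,\lambda_+]$, we have $j=\lambda_-/\lambda$, with integral $\lambda_-L$.
- On $(\lambda_+,1]$, we have $j=(\lambda_-/\lambda)(\lambda_+/\lambda)^{(d-1)/2}$, with integral at most $2\lambda_-$.

Therefore $f_Z(z)\asymp\lambda_-(1+L)$, which is (i).

**Part (ii).** It suffices to treat subsequences along which $K$ is constant or tends to infinity. Let $\xi$ be as in Lemma C.1(iv). Along such a subsequence, the formula for the moments of the Gamma law shows that

$$a_{d,K}\to a:=2c_{d-1}(2/c_d)^{1-1/d}\,\mathbb E[\xi^{1-1/d}].$$

Here $L\to\infty$. Let $I=[L\lambda_-,\lambda_+/L]$, which is non-empty for large $L$. By the computation above, the integral of $j$ outside $I$ is at most $\lambda_-(3+2\ln L)=o(\lambda_-L)$. On $I$, the factor $(1+\lambda)^{d-2}$ tends to $1$ uniformly, and

$$\int_I\frac{\varepsilon}{\lambda h}\,d\lambda=\lambda_-(L-2\ln L)\sim\lambda_-L.$$

So it is enough to show that, uniformly in $\lambda\in I$,

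$$\frac{\lambda h}\varepsilon\,J_z(\lambda)\to a\,f(e)^{1+1/d}.\tag{12}$$

Take any sequence of values $\lambda\in I$ and set $t=\varepsilon/\lambda$. Each of $\lambda$, $t/h$ and $h^2/t$ is at most $1/L$, hence tends to zero. In (7), substitute $u=-t\sigma e+hv$, with $\sigma\in\mathbb R$ and $v\perp e$. Then $p^{-1}du=(t/h)\,d\sigma\,dv$. So the left-hand side of (12) is the integral, with respect to $d\sigma\,dv$, of the integrand of (7).

*Pointwise limit.* For fixed $(\sigma,v)$,

$$\begin{aligned}\|z+u\|^2-1&=-2t(\sigma+\lambda)+t^2(\sigma+\lambda)^2+h^2\|v\|^2=-2t\,(\sigma+o(1)),\\ \|z-\lambda u\|^2-1&=-2\varepsilon(1-\sigma)+\varepsilon^2(1-\sigma)^2+\lambda^2h^2\|v\|^2=-2\varepsilon\,(1-\sigma+o(1)).\end{aligned}$$

If $\sigma\notin[0,1]$, the integrand is therefore eventually zero.

If $0<\sigma<1$ and $v\neq0$, both endpoints eventually lie in $\mathcal X$, and they converge to $e$. Their distance to the sphere is $O(t)=o(h)$, and their mutual distance is $h(\|v\|+o(1))$. Each of the two balls in (7) thus has asymptotically half of its volume in $\mathcal X$. Its mass is $p\,(f(e)c_d\|v\|^d/2+o(1))$. By Lemma C.1(iv), the integrand converges almost everywhere to

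$$2f(e)^2\,\mathbf 1_{0<\sigma<1}\ \mathbb P\big(\xi>f(e)c_d\|v\|^d/2\big).$$

*Domination.* By Lemma C.3(i), the integrand vanishes unless $|\sigma|\le1$. By (8) and Lemma C.1(ii), it is at most $2C_2^2\min\{1,1/(m\|v\|^d)\}$. This function is integrable over $v\in\mathbb R^{d-1}$.

The left-hand side of (12) therefore converges to

$$2f(e)^2\,c_{d-1}\,\mathbb E\Big[\Big(\frac{2\xi}{f(e)c_d}\Big)^{(d-1)/d}\Big]=a\,f(e)^{1+1/d}.$$

The sequence $\lambda\in I$ was arbitrary, so the convergence is uniform. ∎

### B.7 Proof of Corollary 3.7

**Lower bound.** By Theorem 3.6(i), $f_Z(z)\le C\frac\varepsilon h(1+\ln\frac h\varepsilon)$ for $\varepsilon\le h$. So there is $\delta=\delta(d,C_1,C_2)\in(0,1)$ such that $f_Z\le C_1/2$ within distance $\delta h$ of the sphere. This shell has volume at least $c_d\delta h$. Hence $\|f_Z-f\|_1\ge C_1c_d\delta h/2$.

**Upper bound.** Let $\ell$ be a Lipschitz constant of $\ln f$ on $\mathcal X$. Fix $z$ with $\varepsilon=1-\|z\|>0$. In (5), keep only the vectors $v$ with $r=\|v\|\le\varepsilon$. The product of the two densities is then at least $f(z)^2e^{-\ell r}$.

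The ball $B(z-wv,r)$ lies in $B(z,2r)$, so its mass is at most

$$Q(r):=f(z)\,c_d\,r^de^{2\ell r}.$$

Since $d\ge2$, we have $Q'(r)\le f(z)\,d\,c_d\,r^{d-1}e^{3\ell r}$. In polar coordinates,

$$f_Z(z)\ge\frac{f(z)}p\int_0^\varepsilon e^{-4\ell r}\,G(Q(r))\,Q'(r)\,dr=f(z)\,\mathbb E\big[e^{-4\ell T}\mathbf 1_{T\le\varepsilon}\big],$$

where $T=Q^{-1}(U)$ and $U$ has density $G/p$.

Now $T\le\bar T:=(U/(C_1c_d))^{1/d}$, which does not depend on $z$. Therefore

$$(f-f_Z)_+(z)\le f(z)\big(4\ell\,\mathbb E\bar T+\mathbb P(\bar T>1-\|z\|)\big).$$

Integrate over $z$, using $\mu\{z:1-\|z\|<r\}\le C_2dc_dr$. Jensen's inequality and $\mathbb EU\le p$ give

$$\|f_Z-f\|_1\le2(4\ell+C_2dc_d)\,\mathbb E\bar T\le2(4\ell+C_2dc_d)(C_1c_d)^{-1/d}\,h.$$

Since $K/n\le p\le2K/n$, both claims follow. ∎

### B.8 Proof of Theorem 3.8

Let $H$ be a closed halfspace with $z$ on its boundary. For every $u$, one of $z+u$ and $z-\lambda u$ belongs to $H$. Bound the density at the other endpoint by $C_2$, and the bracket in (7) by $2$. This gives

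$$J_z(\lambda)\le\frac{2C_2}p\int\big[(f\mathbf 1_H)(z+u)+(f\mathbf 1_H)(z-\lambda u)\big]du=\frac{2C_2}p(1+\lambda^{-d})\,\mu(H).$$

Take the infimum over $H$. Since $4\le3^d$, Lemma A.2 yields

$$J_z(\lambda)\le3^dC_2\min\{1,\lambda^{-d}D(z)/p\}.$$

The bound follows from (6) and from (9) with $\beta=d$.

For the cube, the halfspace $\{\sum_ix_i\le d\varepsilon\}$ shows that $D(z)\le(d\varepsilon)^d$. If $\lambda\le\min(1,\varepsilon/h)$, then $A_z(\lambda)\supset[0,h/2]^d$. For these $\lambda$, Lemma A.3 gives $J_z(\lambda)\ge c(d)>0$. Hence

$$f_Z(z)\ge c(d)\min\{1,\varepsilon/h\}\ge\frac{c(d)}d\min\{1,(D(z)/p)^{1/d}\}.\qquad∎$$

## C TECHNICAL LEMMAS

### C.1 Binomial estimates

**Lemma C.1.**

*(i) $G$ is non-increasing and $\int_0^\infty G=p$. A random variable $U$ with density $G/p$ satisfies $\mathbb EU=\frac{K+1}{2n}\le\frac Kn\le p$.*

*(ii) For all $q>0$, $1-q/p\le G(q)\le\min(1,p/q)$.*

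*(iii) For $q\in[0,1]$, $\Psi(q)=\mathbb P(U>q)$. Moreover, $\Psi(q)\ge1-q/p$ and $q\Psi(q)\le K/n$.*

*(iv) Let $p\to0$, with $K$ constant or $K\to\infty$. In the first case, let $\xi$ have the Gamma law with shape $K$ and rate $K$. In the second, let $\xi=1$. If $y_n\to y\in(0,\infty)\setminus\{1\}$, then $G(py_n)\to\mathbb P(\xi>y)$.*

*Proof.* (i) Binomial laws increase stochastically with $q$. By the Beta integral, the function $q\mapsto\binom{n-2}jq^j(1-q)^{n-2-j}$ has integral $\frac1{n-1}$ and first moment $\frac{j+1}{n(n-1)}$ on $[0,1]$. Sum over $0\le j<K$.

(ii) For $q\le1$, Markov's inequality gives $1-G(q)\le(n-2)q/K\le q/p$. For $q>1$, the lower bound is negative. By monotonicity, $qG(q)\le\int_0^qG\le p$.

(iii) We have $K\Psi(q)=\sum_{j<K}\mathbb P(\mathrm{Bin}(n-1,q)\le j)$. The $j$-th term has derivative $-(n-1)\mathbb P(\mathrm{Bin}(n-2,q)=j)$. Hence $\Psi'=-G/p$, and $\Psi(1)=0$. The two inequalities follow from $G\le1$ and from Markov's inequality for $U$.

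(iv) For constant $K$, the law $\mathrm{Bin}(n-2,py_n)$ converges to the Poisson law with mean $Ky$. That law gives mass $\mathbb P(\xi>y)$ to $\{0,\dots,K-1\}$. If $K\to\infty$, then $\mathrm{Bin}(n-2,py_n)/K\to y$ in probability, by Chebyshev's inequality. ∎

### C.2 Neighbors and reverse neighbors of a point

**Lemma C.2.** *For every density $f$ and every $z\in\mathbb R^d$,*

$$\int g(z,x)f(x)\,dx=p,\qquad\int g(x,z)f(x)\,dx\le(3^d-1)\,p.$$

*Proof.* If $X$ has density $f$, then $\mu(B(z,\|X-z\|))$ is uniform on $[0,1]$. The first integral is therefore $\int_0^1G=p$.

For the second, draw $X_1,\dots,X_{n-1}$ independently from $f$. Almost surely, none equals $z$. Let $S$ be the set of indices $i$ such that $B(X_i,\|X_i-z\|)$ contains at most $K-1$ of the other $n-2$ points. Then

$$\mathbb E|S|=(n-1)\int g(x,z)f(x)\,dx,$$

so it suffices to show that $|S|\le(3^d-1)K$.

Select $i\in S$ with $\|X_i-z\|$ largest. Remove $i$ from $S$, together with every $j\in S$ such that $X_j-z$ makes an angle at most $\pi/3$ with $X_i-z$. For such $j$,

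$$\|X_i-X_j\|^2\le\|X_i-z\|^2+\|X_j-z\|^2-\|X_i-z\|\,\|X_j-z\|\le\|X_i-z\|^2.$$

So at most $K$ indices are removed. Repeat until no index is left.

The directions of the selected points are unit vectors at mutual distance greater than $1$. The open balls of radius $1/2$ around these vectors and around the origin are disjoint and lie in $B(0,3/2)$. There are thus at most $3^d-1$ rounds. ∎

### C.3 Segments of a ball through a given point

**Lemma C.3.** *Let $d\ge2$, $\mathcal X=B(0,1)$ and $z=(1-\varepsilon)e$, with $\|e\|=1$ and $\varepsilon\in(0,1]$. Let $\lambda\in(0,1]$ and $t=\varepsilon/\lambda$. Write $u=-se+v$ with $v\perp e$.*

*(i) If $u\in A_z(\lambda)$, then $|s|\le t$ and $\|v\|\le2\sqrt t$. Moreover, $V_z(\lambda)\le c_d(4t)^{(d+1)/2}$.*

*(ii) For $r\in(0,1]$, with constants depending only on $d$,*

$$\mathrm{Vol}\big(A_z(\lambda)\cap B(0,r)\big)\asymp\min(t,r)\,\min(\sqrt t,r)^{d-1}.$$

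*Proof.* (i) The coordinates of $z+u$ and $z-\lambda u$ along $e$ are $1-\varepsilon-s$ and $1-\varepsilon+\lambda s$. Both are at most $1$, so $-\varepsilon\le s\le t$. As $\varepsilon\le t$, we get $|s|\le t$ and $y:=\varepsilon+s\in[0,2t]$. Also,

$$\|v\|^2\le1-(1-y)^2\le2y\le4t.$$

Consequently,

$$V_z(\lambda)\le c_{d-1}\int_0^{2t}(2y)^{(d-1)/2}dy=\frac{c_{d-1}}{d+1}(4t)^{(d+1)/2}.$$

The unit ball contains a double cone of volume $2c_{d-1}/d$, so $c_{d-1}/(d+1)\le c_d$.

(ii) Let $s_0=\min(t,r)$ and $v_0=\min(\sqrt t,r)$, and note that $v_0^2\le s_0\le1$. By (i), the set lies in the cylinder $\{|s|\le s_0,\ \|v\|\le2v_0\}$.

Conversely, let $s_0/4\le s\le s_0/2$ and $\|v\|\le v_0/2$. Then $\|u\|\le r$, and both endpoints lie in $\mathcal X$:

- Since $1-\varepsilon-s\in[-1/2,\,1-s_0/4]$, we have $\|z+u\|^2\le1-s_0/4+v_0^2/4\le1$.
- Since $1-\varepsilon+\lambda s\in[0,\,1-\varepsilon/2]$ and $\lambda^2\|v\|^2\le\lambda^2t/4\le\varepsilon/4$, we have $\|z-\lambda u\|^2\le1$.

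So the set contains this second cylinder. Both cylinders have volume $s_0v_0^{d-1}$ times a constant depending only on $d$. ∎
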